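# A short analysis of the DAMAS algorithm: fixed points, Covariance Matrix Fitting, and a tail bound for random updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chardon, Picheral and Ollivier showed that the fixed points of the DAMAS algorithm are the solutions of the Covariance Matrix Fitting problem. They also showed that, with independent and uniformly drawn indices, $O(\varepsilon^{-1}(1-\log\rho))$ updates bring the objective within $\varepsilon$ of its minimum with probability larger than $1-\rho$. Under a positive definiteness condition, the iterate is then within $O(\varepsilon+\sqrt\varepsilon)$ of the unique solution. We give a short proof of all these statements in the same setting (nonzero steering vectors, non-negative initialization), without invoking any theorem on coordinate descent or on constrained optimality. The probabilistic bound follows from the product rule and a single geometric contraction. Uniqueness and the distance bound follow from the positivity of a single matrix.

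## 1. Introduction

The DAMAS algorithm of Brooks and Humphreys [1] estimates the powers of acoustic sources from a beamforming map, by Gauss-Seidel updates clipped at zero. Chardon, Picheral and Ollivier [2] identified what it computes: its fixed points are the solutions of a non-negative least-squares form of the Covariance Matrix Fitting (CMF) method of Yardibi et al. [3]. Their analysis ends with a convergence theorem for randomly ordered updates [2, Theorem 4].

The probabilistic part of that theorem is imported from Richtárik and Takáč [4], who derive a quadratic recursion for the optimality gap and analyze it in two phases. Another approach is due to Nesterov [5, Theorem 5], who bounds the expected gap with a potential that adds a weighted squared distance to the objective. Lu and Xiao [6] extended this approach, but their high-probability bound for a single run still uses the recursion of [4]. The passage from the gap to the distance to the solution is carried out in [2] by a block decomposition of the Hessian and a quadratic inequality.

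This article replaces these arguments by three observations.

- Along the $i$-th coordinate, Nesterov's potential has the same derivative as a product that the $i$-th DAMAS update makes non-positive. Its mean decrease follows at once.
- After a constant is added, the potential varies by at most a factor of two. Its additive decrease is then a geometric one, and neither the quadratic recursion nor the two phases are needed.
- Under the uniqueness condition of [2], adding the squared entries of the optimal gradient to the diagonal of the Hessian makes it positive definite. This gives uniqueness and the distance bound together.

Several ingredients come from earlier work. The potential and its mean decrease are those of [5, 6], and only their derivation is shortened. Setting a quantity to zero once the target accuracy is reached is the thresholding device of [4]. Deducing a tail bound from a geometric contraction is the multiplicative drift argument, see Doerr and Goldberg [7, Theorem 5]. Error bounds that combine a residual and its square root go back to Mangasarian and Shiau [8]. The closest form of the third observation is due to Gladin and Ibodova [9, Section 4], who treat box constraints by adding to the Hessian a diagonal of gradient margins divided by the box widths. Everything needed from these ideas is proved below.

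Section 2 sets up the model and the algorithm. Section 3 states the four theorems of [2], with the same numbering and with explicit constants. Section 4 compares the proofs, and section 5 concludes. The proofs are collected in Appendix A.

## 2. Model and algorithm

### 2.1. Model

The data are nonzero steering vectors $\mathbf d_1,\dots,\mathbf d_N\in\mathbb C^M$, which form the columns of a matrix $\mathbf D$, and a Hermitian $M\times M$ matrix $\mathbf C$, the sample covariance of the measurements. The DAMAS matrix $\mathbf A$ and the beamforming map $\mathbf b$ have entries

$$A_{ij}=|\mathbf d_i^H\mathbf d_j|^2,\qquad b_i=\mathbf d_i^H\mathbf C\mathbf d_i. \tag{1}$$

For $\mathbf p\in\mathbb R^N$, let

$$J(\mathbf p)=\tfrac12\mathbf p^T\mathbf A\mathbf p-\mathbf b^T\mathbf p,\qquad \mathbf g(\mathbf p)=\nabla J(\mathbf p)=\mathbf A\mathbf p-\mathbf b. \tag{2}$$

With $\mathbf P=\operatorname{diag}(\mathbf p)$ we have $\mathbf D\mathbf P\mathbf D^H=\sum_i p_i\mathbf d_i\mathbf d_i^H$. Since $A_{ij}=\operatorname{tr}(\mathbf d_i\mathbf d_i^H\mathbf d_j\mathbf d_j^H)$ and $b_i=\operatorname{tr}(\mathbf d_i\mathbf d_i^H\mathbf C)$,

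$$\mathbf p^T\mathbf A\mathbf p=\|\mathbf D\mathbf P\mathbf D^H\|_F^2,\qquad \mathbf b^T\mathbf p=\operatorname{tr}(\mathbf D\mathbf P\mathbf D^H\mathbf C). \tag{3}$$

In particular $\mathbf A$ is positive semi-definite, so the last term of the exact expansion

$$J(\mathbf q)-J(\mathbf p)=\mathbf g(\mathbf p)^T(\mathbf q-\mathbf p)+\tfrac12(\mathbf q-\mathbf p)^T\mathbf A(\mathbf q-\mathbf p) \tag{4}$$

is non-negative.

Fix a starting point $\mathbf p^0\in\mathbb R_+^N$. As $A_{ij}\ge0$, we have $J(\mathbf p)\ge\sum_i(\frac12A_{ii}p_i^2-b_ip_i)$ on $\mathbb R_+^N$. As $A_{ii}>0$, the level set

$$\mathcal L=\{\mathbf p\in\mathbb R_+^N: J(\mathbf p)\le J(\mathbf p^0)\} \tag{5}$$

is therefore compact, and $J$ attains its minimum $J^\star$ on $\mathbb R_+^N$. The *gap* is $\Delta(\mathbf p)=J(\mathbf p)-J^\star$.

### 2.2. The DAMAS update

The update $T_i$ keeps all coordinates of $\mathbf p$ except the $i$-th, which becomes

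$$(T_i\mathbf p)_i=\max(0,z_i),\qquad z_i=\frac1{A_{ii}}\Big(b_i-\sum_{j\ne i}A_{ij}p_j\Big). \tag{6}$$

The iterates are $\mathbf p^k=T_{i_k}\mathbf p^{k-1}$. In *cyclic DAMAS*, the indices $i_k$ run through $1,\dots,N$ repeatedly. In *random DAMAS*, they are independent and uniform on $\{1,\dots,N\}$.

## 3. Fixed points and convergence

The assumptions of section 2 are in force throughout.

**Definition 1.** A vector $\mathbf p^\star$ is a *fixed point* if $T_i\mathbf p^\star=\mathbf p^\star$ for every $i$. By (6), such a vector is non-negative.

### 3.1. The quadratic problem

The theorems rest on two properties of a single update.

**Proposition 1.** *Let $\mathbf p\in\mathbb R_+^N$ and $\mathbf q=T_i\mathbf p$. Then*

*(a) $J(\mathbf q)\le J(\mathbf p)$, with equality only if $\mathbf q=\mathbf p$;*

*(b) $g_i(\mathbf q)\ge0$ and $q_i\,g_i(\mathbf q)=0$.*

*Proof.* In Appendix A.1. □

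By (a), each $T_i$ maps $\mathcal L$ into itself.

**Theorem 1.** *The fixed points are exactly the solutions of*

$$\min_{\mathbf p\in\mathbb R_+^N}J(\mathbf p). \tag{7}$$

*Let $\mathbf p^\star$ be a solution, $\boldsymbol\mu=\mathbf g(\mathbf p^\star)$, and $\mathbf A^\star$ the principal submatrix of $\mathbf A$ on $S=\{i:\mu_i=0\}$. Suppose that $\mathbf A^\star$ is positive definite (a vacuous condition if $S$ is empty). Then $\mathbf p^\star$ is the only solution, the smallest eigenvalue $\kappa$ of $\mathbf B=\mathbf A+\operatorname{diag}(\mu_1^2,\dots,\mu_N^2)$ is positive, and*

$$\|\mathbf p-\mathbf p^\star\|_2\le\frac{\Delta(\mathbf p)+\sqrt{2\Delta(\mathbf p)}}{\sqrt\kappa}\qquad\text{for all }\mathbf p\in\mathbb R_+^N. \tag{8}$$

*Proof.* In Appendix A.2. □

### 3.2. Covariance Matrix Fitting and non-negative least-squares

**Theorem 2.** *A vector $\mathbf p^\star$ solves (7) if and only if $\operatorname{diag}(\mathbf p^\star)$ solves the CMF problem*

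$$\min_{\mathbf P}\|\mathbf D\mathbf P\mathbf D^H-\mathbf C\|_F^2, \tag{9}$$

*where $\mathbf P$ ranges over the diagonal matrices with non-negative entries.*

**Theorem 3.** *Let $\tilde{\mathbf D}$ have columns $\operatorname{vec}(\mathbf d_i\mathbf d_i^H)$, and let $\mathbf c=\operatorname{vec}(\mathbf C)$. Then (7) has the same solutions as*

$$\min_{\mathbf p\in\mathbb R_+^N}\|\tilde{\mathbf D}\mathbf p-\mathbf c\|_2^2. \tag{10}$$

*Proof.* Both theorems are proved in Appendix A.3. □

### 3.3. Convergence

Fix any solution $\mathbf p^\star$ of (7), and consider the potential of [5],

$$\Phi(\mathbf p)=\Delta(\mathbf p)+\tfrac12\sum_{i=1}^NA_{ii}(p_i-p_i^\star)^2. \tag{11}$$

Let $K>0$ be an upper bound for $\Phi$ on the compact set $\mathcal L$. It depends only on the data and on $\mathbf p^0$.

**Theorem 4.** *For every $\varepsilon>0$ and $k\ge0$, the iterates of random DAMAS satisfy*

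$$\Pr\big(\Delta(\mathbf p^k)>\varepsilon\big)\le2\exp\Big(-\frac{k\varepsilon}{2NK}\Big). \tag{12}$$

*Consequently, if $0<\rho<1$ and*

$$k\ge\frac{2NK}{\varepsilon}(1-\log\rho), \tag{13}$$

*the event $J(\mathbf p^k)-J(\mathbf p^\star)\le\varepsilon$ has probability larger than $1-\rho$. If $\mathbf A^\star$ is positive definite, then on this event*

$$\|\mathbf p^k-\mathbf p^\star\|_2\le\frac{\varepsilon}{\sqrt\kappa}+\sqrt{\frac{2\varepsilon}{\kappa}}. \tag{14}$$

*Proof.* In Appendix A.4. □

This is Theorem 4 of [2], with its constants equal to $C_1=2NK$, $C_2=0$, $C_3=1/\sqrt\kappa$ and $C_4=\sqrt{2/\kappa}$.

*Remark 1.* For the usual initialization $\mathbf p^0=0$, and $\mathbf C\ne0$, one may take $C_1=9N\|\mathbf C\|_F^2$ whatever the steering vectors. Indeed, $J\le0$ on $\mathcal L$, so (3) and the Cauchy-Schwarz inequality give, for $\mathbf p\in\mathcal L$,

$$\sum_iA_{ii}p_i^2\le\mathbf p^T\mathbf A\mathbf p\le4\|\mathbf C\|_F^2,\qquad \Delta(\mathbf p)\le-J^\star\le\tfrac12\|\mathbf C\|_F^2.$$

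Since $\mathbf p^\star\in\mathcal L$ and $(p_i-p_i^\star)^2\le p_i^2+(p_i^\star)^2$, the value $K=\frac92\|\mathbf C\|_F^2$ is admissible. Diakonikolas et al. [10] used non-negativity of the data to the same effect for a different algorithm.

The convergence of the iterates themselves follows by compactness.

**Corollary 1.** *For cyclic DAMAS, and almost surely for random DAMAS, every accumulation point of the iterates solves (7). If (7) has a unique solution, the iterates converge to it (almost surely in the random case).*

*Proof.* In Appendix A.5. □

The cyclic case is classical and is included for completeness. With a longer argument, Luo and Tseng [11] obtain convergence of the cyclic iterates without uniqueness.

### 3.4. Treatment of the diagonal

Two ways of handling microphone self-noise are discussed in [2]. Estimating the noise variances amounts to appending the columns of the identity matrix to $\mathbf D$, and all the above applies unchanged.

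Diagonal removal replaces $\mathbf d_i\mathbf d_i^H$ and $\mathbf C$ by their off-diagonal parts, both in the trace formulas for $\mathbf A$ and $\mathbf b$ and in (9) and (10). The matrix $\mathbf A$ is still positive semi-definite, but may have negative entries. Apart from Remark 1, the sign of its off-diagonal entries is used only to bound $\mathcal L$. Theorems 1 to 4 and Corollary 1 thus remain valid provided that all $A_{ii}$ are positive and $\mathcal L$ is bounded. The bound of [4] requires these two conditions as well.

## 4. Comparison with earlier proofs

Table 1 sets the steps of the existing proof, including those cited from [4], against their replacements.

| Step | Proof in [2] and [4] | Present proof |
|---|---|---|
| Fixed points | Auxiliary multipliers and the Karush-Kuhn-Tucker theorem | Expansion (4) |
| Mean progress | Separable upper model, minimized along a segment, with two cases | Product rule |
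| Tail bound | Quadratic recursion, Jensen's inequality, recursion on reciprocals, then a geometric phase | One geometric contraction |
| Uniqueness and distance | A uniqueness argument, then block splitting, a cross-term estimate and a quadratic inequality | Positivity of $\mathbf B$ |

Table 1: Steps of the two proofs.

The proof of Lu and Xiao [6, Theorem 2] uses both the potential (11) and the quadratic recursion, and also has two phases. Here the potential alone suffices.

It is also known that a bounded process with additive drift has a hitting time with an exponential tail (see, e.g., [12]). One can prove this by bounding the expected hitting time, cutting the run into blocks, and applying Markov's inequality conditionally on each block. Adding $K$ to the potential replaces these steps by a one-step inequality. The shift is what gives the full rate: without it, the prefactor 2 in (12) would be $K/\varepsilon$, and an extra $\log(1/\varepsilon)$ would appear in (13).

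The results of [4, 6] cover general composite objectives, and their constants can be smaller than ours. Let $R$ be the largest distance from a point of $\mathcal L$ to a solution, in the norm with weights $A_{ii}$. Then [4] gives $C_1=2N\max(R^2,\Delta(\mathbf p^0))$, and the bound $\Phi\le\Delta(\mathbf p^0)+R^2/2$ gives at most $3/2$ times this value. The theorem of [2] leaves the constants unspecified.

## 5. Conclusion

The four theorems of [2] follow from the exact expansion of a quadratic function and the minimization of a parabola on a half-line. For random DAMAS, a shifted form of Nesterov's potential contracts in expectation until the target accuracy is reached, which gives the high-probability bound directly. When $\mathbf A^\star$ is positive definite, one eigenvalue converts this into a bound on the error in the source powers.

## Appendix A. Proofs

### Appendix A.1. Proof of Proposition 1

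As a function of its $i$-th argument $s$ alone, $J$ equals $\frac12A_{ii}(s-z_i)^2$ plus a constant. Its unique minimizer on $s\ge0$ is $q_i=\max(0,z_i)$, which proves (a). The derivative there is $g_i(\mathbf q)=A_{ii}\max(0,-z_i)$, which proves (b).

### Appendix A.2. Proof of Theorem 1

A solution of (7) is a fixed point by Proposition 1(a).

Conversely, let $\mathbf p^\star$ be a fixed point, $\boldsymbol\mu=\mathbf g(\mathbf p^\star)$, $\mathbf p\in\mathbb R_+^N$ and $\mathbf h=\mathbf p-\mathbf p^\star$. Proposition 1(b) gives $\mu_ih_i=\mu_ip_i\ge0$ for all $i$. By (4),

$$J(\mathbf p)-J(\mathbf p^\star)=\tfrac12\mathbf h^T\mathbf A\mathbf h+\sum_i\mu_ih_i$$

is a sum of non-negative terms. Hence $\mathbf p^\star$ solves (7), the left side is $\Delta(\mathbf p)$, and

$$\mathbf h^T\mathbf B\mathbf h=\mathbf h^T\mathbf A\mathbf h+\sum_i(\mu_ih_i)^2\le2\Delta(\mathbf p)+\Delta(\mathbf p)^2. \tag{A.1}$$

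The matrix $\mathbf B$ is a sum of two positive semi-definite matrices. So if $\mathbf x^T\mathbf B\mathbf x=0$, then $\mathbf x$ vanishes outside $S$ and $\mathbf x_S^T\mathbf A^\star\mathbf x_S=0$. When $\mathbf A^\star$ is positive definite, this forces $\mathbf x=0$, so $\kappa>0$. Now $\kappa\|\mathbf h\|_2^2\le\mathbf h^T\mathbf B\mathbf h$ and (A.1) give (8). Uniqueness is the case $\Delta(\mathbf p)=0$ of (8).

### Appendix A.3. Proof of Theorems 2 and 3

As in [2], we expand the square. The vector $\tilde{\mathbf D}\mathbf p-\mathbf c$ lists the entries of $\mathbf D\mathbf P\mathbf D^H-\mathbf C$, so by (3),

$$\|\tilde{\mathbf D}\mathbf p-\mathbf c\|_2^2=\|\mathbf D\mathbf P\mathbf D^H-\mathbf C\|_F^2=2J(\mathbf p)+\|\mathbf C\|_F^2.$$

The three objectives therefore have the same minimizers.

### Appendix A.4. Proof of Theorem 4

Let $w_i(\mathbf p)=g_i(\mathbf p)(p_i-p_i^\star)$. By the product rule,

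$$\frac{\partial w_i}{\partial p_i}=g_i(\mathbf p)+A_{ii}(p_i-p_i^\star)=\frac{\partial\Phi}{\partial p_i},$$

so $T_i$ leaves $\Phi-w_i$ unchanged. For $\mathbf p\in\mathcal L$, Proposition 1(b) gives $w_i(T_i\mathbf p)=-g_i(T_i\mathbf p)\,p_i^\star\le0$. Hence $\Phi(T_i\mathbf p)\le\Phi(\mathbf p)-w_i(\mathbf p)$. By (4) with $\mathbf q=\mathbf p^\star$, we have $\sum_iw_i(\mathbf p)\ge\Delta(\mathbf p)$, and averaging over $i$ yields

$$\frac1N\sum_i\Phi(T_i\mathbf p)\le\Phi(\mathbf p)-\frac{\Delta(\mathbf p)}N. \tag{A.2}$$

On $\mathcal L$, set $V=K+\Phi$ where $\Delta>\varepsilon$, and $V=0$ elsewhere. The nonzero values of $V$ lie in $[K,2K]$. Let $\theta=\varepsilon/(2NK)$. If $\Delta(\mathbf p)>\varepsilon$, then $V\le K+\Phi$ and (A.2) give

$$\frac1N\sum_iV(T_i\mathbf p)\le V(\mathbf p)-\frac\varepsilon N\le(1-\theta)V(\mathbf p)\le e^{-\theta}V(\mathbf p). \tag{A.3}$$

If $\Delta(\mathbf p)\le\varepsilon$, both ends of (A.3) are zero, because no update increases $\Delta$. As $i_k$ is uniform and independent of $\mathbf p^{k-1}$, it follows that $\mathbb E\,V(\mathbf p^k)\le e^{-\theta}\,\mathbb E\,V(\mathbf p^{k-1})$. Therefore

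$$K\Pr\big(\Delta(\mathbf p^k)>\varepsilon\big)\le\mathbb E\,V(\mathbf p^k)\le2Ke^{-k\theta},$$

which is (12). Under (13), $2e^{-k\theta}\le2\rho/e<\rho$. Finally, (14) follows from (8) when $\Delta(\mathbf p^k)\le\varepsilon$.

### Appendix A.5. Proof of Corollary 1

The gaps $\Delta(\mathbf p^k)$ decrease to a limit $\delta\ge0$. Since the iterates stay in the compact set $\mathcal L$ and $\Delta$ is continuous, it suffices to show that $\delta=0$.

For random DAMAS, letting $k\to\infty$ in (12) gives $\Pr(\delta>\varepsilon)=0$ for every $\varepsilon>0$.

For cyclic DAMAS, let $T=T_N\circ\dots\circ T_1$, and let $\mathbf q$ be an accumulation point of the sequence $T^m\mathbf p^0$. By continuity of $T$, $\Delta(T\mathbf q)=\Delta(\mathbf q)=\delta$. Proposition 1(a), applied to $T_1,\dots,T_N$ in turn, shows that $\mathbf q$ is a fixed point. Theorem 1 then gives $\delta=0$.
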